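# Filling In a Correct Belief Net: Frequency Counting Is Nearly Sample-Optimal in Polynomial Time, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that knows which queries a belief net must answer can hope to use less data than one that estimates every parameter. We ask how much of this saving is available in polynomial time, when the task is to fill in the tables of a given, correct structure on binary variables. Suppose there are $K$ parameters, the evidence in each query has probability at least $\lambda$, and the target is mean squared error $\varepsilon$. With unlimited time, $O(1/(\lambda\varepsilon))$ samples suffice, whatever $K$ is. We prove that frequency counting, which ignores the queries, needs only $O(K/(\lambda\sqrt\varepsilon)+1/(\lambda\varepsilon))$ samples. We then prove that, unless NP = RP, no polynomial-time learner lowers the exponent of this bound when $\lambda$ and $\varepsilon$ are inverse powers of $K$. For constant parameters the gap is extreme. There are nets with two parents per node on which $O(1)$ samples suffice, yet, unless NP = RP, no polynomial-time learner with $K^{1-\delta}$ samples improves by a constant on the error $1/4$ of always answering $1/2$.

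## 1 Introduction

Many belief nets are built to answer a known range of queries. Greiner, Grove and Schuurmans [GGS97] and Zhou and Greiner [ZG99] argue that a learner should exploit this, and spend its data on the answers that will be requested.

Zhou and Greiner make the point in their ULQS ("unlabeled queries plus samples") model. When the given structure is correct, they identify two ways to fill in its conditional-probability tables (CPtables):

- Estimate the answers to the queries, then search for tables that reproduce them. This uses little data, but the search is NP-hard in general.
- Fill each table with observed frequency estimates (*OFE*). This is fast, but can use far more data than the queries require.

They try to obtain both advantages by shrinking the net before counting, and prove that finding the smallest adequate net is NP-hard.

This leaves open whether some other algorithm is both fast and frugal. The known hardness results do not decide the matter. They concern fitting labeled queries alone, whereas a ULQS learner also sees complete tuples from a net that solves its problem perfectly. Enough such tuples make the problem easy, and the question is how many are enough.

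We show that, in the worst case, nearly as many are needed as *OFE* uses. With $K$, $\lambda$ and $\varepsilon$ as in the abstract, the numbers of tuples are as follows.

| Learner | Tuples | Where |
|---|---|---|
| Unlimited time | $\Theta\big(1/(\lambda\varepsilon)\big)$, for small $\varepsilon$ | Section 3 |
| *OFE* | $O\big(K/(\lambda\sqrt\varepsilon)+1/(\lambda\varepsilon)\big)$ | Theorem 2 |
| Polynomial time, if NP ≠ RP | more than $K^{1-\delta}/(\lambda\sqrt\varepsilon)$ | Theorems 3 and 4 |

The last row holds for every $\delta>0$, when $\lambda$ and $\varepsilon$ are small constants times fixed powers of $1/K$. It applies to learners that must keep the given structure or delete parts of it.

Section 2 defines the task and discusses earlier work. The next three sections treat the three rows of the table. All proofs are in the Appendix.

## 2 Framework

### 2.1 Belief Nets and Queries

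A *structure* $G$ is a directed acyclic graph on $N$ binary variables. A belief net $B$ on $G$ has one *row* for each node and each assignment to that node's parents. The row holds the probability that the node equals 1. We write $K$ for the number of rows and $P_B$ for the distribution of $B$. The structure is *correct* for a distribution $P$ if $P=P_B$ for some $B$ on $G$.

A query $q$ asks for $P(\mathbf x\mid\mathbf y)$, where $\mathbf x$ and $\mathbf y$ assign values to disjoint sets of variables. The true value is the query's *label*. Put
$$e_q(B)=|P_B(\mathbf x\mid\mathbf y)-P(\mathbf x\mid\mathbf y)|,$$
and put $e_q(B)=1$ if $P_B(\mathbf y)=0$, so that $B$ has no answer. For a query distribution $sq$, the score is
$$\mathrm{err}(B)=\sum_q sq(q)\,e_q(B)^2 .$$

### 2.2 The Learning Context

A *$\lambda$-instance* is a triple $(G,sq,P)$ in which $G$ is correct for $P$, and $P(\mathbf y)\ge\lambda$ for the evidence $\mathbf y$ of every query in $sq$.

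The learner receives $G$, and receives $sq$ as an explicit list with rational weights. It may request up to $m$ independent complete tuples from $P$. It returns rational CPtables for $G$, and it *achieves error $\varepsilon$* if $\mathrm{err}\le\varepsilon$ with probability at least $2/3$. Learners may be randomized. "Polynomial time" means polynomial in $K$, $m$ and the length of the input.

A learner that deletes arcs or unneeded nodes is included, since its output can be rewritten as tables for $G$.

### 2.3 Contrast with Earlier Results

*Query-based learning.* It is NP-hard to fit labeled queries to within some small additive constant [GGS97, Theorem 6], and to find a smallest net that entails them [ZG99]. Theorem 3 raises the constant to its limit $1/4$, with a correct structure and almost linearly many tuples available. We know of no earlier lower bound on the number of tuples that efficient learners need in this model.

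*Learning the whole distribution.* For a known structure, $\tilde O(K/\varepsilon)$ tuples give squared Hellinger distance $\varepsilon$, and $\Omega(K/\varepsilon)$ can be necessary [CDKS17, BGMV20]; see also [Das97]. This yields $\tilde O(K/(\lambda\varepsilon))$ for our task, which Theorem 2 improves. First-order expansions of a query's answer appear in [VGH01], asymptotically for a fixed net. We bound the remainder uniformly over all nets. Part of that argument is a variant of the chain rule for Hellinger distance [Jay09, FHQR24].

*Trading time for data.* Such trade-offs were first obtained from cryptographic or average-case assumptions [DGR00, DLS13]. Blanc, Koch, Strassle and Tan [BKST25] base them on NP-hardness, for concept classes built for the purpose. They rule out logarithmically many samples if NP ≠ RP, and polynomially many under exponential-time assumptions. Our lower bound is nearly linear under NP ≠ RP alone. Theirs allows arbitrary hypotheses, and ours does not.

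*Ingredients.* We borrow the link between graph coloring and two-source network coding [LL04, FSS04], and we use the zero-knowledge PCP theorem of Gur, O'Connor and Spooner [GOS25]. Information-theoretic hiding has served before in NP-hardness proofs for learning [Hir22].

## 3 Learning with Unlimited Search

We first record what is statistically possible. The algorithm is the estimate-then-fit procedure of [GGS97, ZG99], arranged so that an NP oracle can do the fitting.

**Theorem 1** *There is a learner that runs in polynomial time with an NP oracle and, from $m$ tuples, has expected error $O(1/(\lambda m))$ on every $\lambda$-instance. If NP = RP, the oracle is unnecessary.* ∎

This rate is optimal, by a standard example. Take the net $Z\to C$, padded with isolated nodes, with $P(Z=1)=\lambda$ and $P(C=1\mid Z=1)=1/2\pm2\sqrt\varepsilon$, where $\varepsilon\le1/64$. Achieving error $\varepsilon$ on the query $P(C=1\mid Z=1)$ determines the sign. The two distributions have KL divergence $O(\lambda\varepsilon)$, so this takes $\Omega(1/(\lambda\varepsilon))$ tuples.

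## 4 Learning by Frequency Counting

*OFE* fills each row with the frequency of 1 among the tuples that match the row's parent assignment. It uses $1/2$ if there are none.

The resulting net can be at squared Hellinger distance of order $K/m$ from $P$. One might expect a single answer to be off by $\sqrt{K/m}$. In fact the errors of different rows cancel to first order, and $K$ enters only through a second-order term.

**Theorem 2** *Let $G$ be correct for $P$, and let $\hat B$ be the net that OFE builds from $m$ tuples. For every query $q$ whose evidence has $P(\mathbf y)>0$,*
$$\sqrt{\mathbb E\,e_q(\hat B)^2}\;\le\;\frac{3}{\sqrt{mP(\mathbf y)}}+\frac{600K}{mP(\mathbf y)} .$$
*Hence OFE achieves error $\varepsilon$ on every $\lambda$-instance from $O\big(K/(\lambda\sqrt\varepsilon)+1/(\lambda\varepsilon)\big)$ tuples.* ∎

No assumption is made on the in-degree or on how close the entries are to 0 or 1.

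## 5 Learning in Polynomial Time

### 5.1 Lower Bounds

If every query has a single query variable, then filling every row with $1/2$ gives error at most $1/4$ with no data. Our first lower bound says that an efficient learner cannot guarantee noticeably more until it has nearly $K$ tuples.

**Theorem 3** *For every $\eta\in(0,1/4)$ there is a constant $\lambda\ge\eta^{O(1)}$ with the following property. Consider the $\lambda$-instances in which every node has at most two parents, every query has one query variable, and all evidence variables are roots.*

1. *Unless NP = RP, there is no $\delta>0$ for which a polynomial-time learner achieves error $1/4-\eta$ on all these instances from $K^{1-\delta}$ tuples.*
2. *Under the randomized Exponential Time Hypothesis, no polynomial-time learner does so from $K/(\log_2K)^{c}$ tuples, where $c$ is an absolute constant.*

*Both statements hold even if the learner is also given the exact labels.* ∎

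The hypothesis in part 2 says that, for some $\rho>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $2^{\rho n}$.

On the same instances, unlimited search reaches any constant error from $O(1)$ tuples, and *OFE* does so from $O(K)$. Inference is not the obstacle: the evidence is on roots, so any candidate net's answers can be estimated by forward sampling.

The dependence on $\lambda$ and $\varepsilon$ in Theorem 2 is also forced.

**Theorem 4** *There is an absolute constant $\kappa\in(0,1/64)$ with the following property. Fix rationals $\mu,\nu\ge0$ and $\delta>0$, and put $\lambda=\kappa K^{-\mu}$ and $\varepsilon=\kappa K^{-\nu}$. Unless NP = RP, no polynomial-time learner achieves error $\varepsilon$ on all $\lambda$-instances from $K^{1+\mu+\nu/2-\delta}$ tuples. This holds even with two parents per node, evidence on roots, and the labels given.* ∎

The lower bounds also apply to learners that need only succeed for large $K$. Together with Section 3 and Theorem 2, they determine the exponent exactly.

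**Corollary 5** *For $\lambda$ and $\varepsilon$ as in Theorem 4, consider the exponents $t$ such that some polynomial-time learner achieves error $\varepsilon$ from $K^t$ tuples on all $\lambda$-instances with $K$ large. Their infimum is $\mu+\nu$ if NP = RP. Otherwise it is $\mu+\max(\nu,\,1+\nu/2)$, the exponent of the bound for OFE.* ∎

### 5.2 The Hard Structure

The basic device extends the chain $A\to X\to C$ of [ZG99, Example 1], whose middle node must relay a bit.

**Example 1** *Let $\mathbf S$ be a pair of root bits. For each vertex $v$ of a graph, let a node $Y_v$ have parents $\mathbf S$. For each edge $\{u,v\}$, let two nodes with parents $Y_u,Y_v$ try to recover the two bits of $\mathbf S$. They can succeed exactly when $Y_u$ and $Y_v$ are, up to negation, different members of $\{S_1,\ S_2,\ S_1\oplus S_2\}$. So perfect tables amount to a proper 3-coloring.* ∎

A few tuples from this net would reveal the coloring. To prevent that, we let the tuple select one of many independent colorings, and we mask each $Y_v$ with a random bit stored in its table. A vertex's color can then leak only if two tuples reuse a mask. The following lemma makes a few such leaks harmless.

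**Lemma 6** *There is a constant $\gamma\in(0,1]$ and a polynomial-time map from 3-CNF formulas $\varphi$, on $n$ variables with $n$ large, to loopless multigraphs $(V,E)$ of size $n^{O(1)}$, with the following properties.*

1. *If $\varphi$ is unsatisfiable, every 3-coloring has at least $\gamma|E|$ monochromatic edges.*
2. *If $\varphi$ is satisfiable, there is a distribution $\mathcal D$ on proper 3-colorings. A randomized polynomial-time algorithm, given only $\varphi$ and a set $U$ of at most $n$ vertices, samples the restriction of $\mathcal D$ to $U$.* ∎

Fix a constant $k$. Let $\ell$ be least with $2^\ell\ge n^2|V|$, and let $d$ satisfy
$$(4|E|)^k\le2^d\le2^n. \tag{1}$$
The structure $G_0$ has these roots:

- *sources* $\mathbf S=(\mathbf S^1,\dots,\mathbf S^k)$, each a pair of bits;
- a *global address* $\mathbf A$ of $d$ bits;
- a *local address* $\mathbf A_v$ of $\ell$ bits for each $v\in V$;
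- two *switches* $W$ and $Z$, which matter only for Theorem 4.

Its other nodes are as follows.

| Node | One for each | Parents |
|---|---|---|
| $Y^j_v$ | $j\le k$, $v\in V$ | $\mathbf S^j,\mathbf A,\mathbf A_v,W,Z$ |
| $T^j_{e,i}$ | $j\le k$, $e=\{u,v\}\in E$, $i\in\{1,2\}$ | $Y^j_u,Y^j_v,\mathbf A,\mathbf A_u,\mathbf A_v,W,Z$ |
| $C_I$ | $I=((e_1,i_1),\dots,(e_k,i_k))\in(E\times\{1,2\})^k$ | $T^1_{e_1,i_1},\dots,T^k_{e_k,i_k}$ |

The job of $C_I$ is to output the parity $\pi_I(\mathbf s)=s^1_{i_1}\oplus\dots\oplus s^k_{i_k}$ when $\mathbf S=\mathbf s$.

**The true distribution.** Suppose $\varphi$ is satisfiable, and identify the three colors with the nonzero vectors of $\mathbb F_2^2$. For each $\mathbf a\in\{0,1\}^d$, draw an independent coloring $\chi_{\mathbf a}$ from $\mathcal D$. Also draw independent uniform mask bits $r(j,v,\mathbf a,\mathbf a_v)$. These choices are made once, and they define $P$ as follows.

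Sources and addresses are uniform. The switches have $P(W=1)=\alpha$ and $P(Z=1)=\beta$, where $\alpha,\beta\le1$ are powers of two. We set
$$Y^j_v=WZ\cdot\big(\langle\chi_{\mathbf A}(v),\mathbf S^j\rangle\oplus r(j,v,\mathbf A,\mathbf A_v)\big). \tag{2}$$
Adjacent colors form a basis of $\mathbb F_2^2$. So the table of $T^j_{e,i}$ can remove the two masks, solve for $\mathbf S^j$, and output $WZ\cdot S^j_i$. Finally, $C_I$ is the parity of its parents. Thus $C_I=WZ\cdot\pi_I(\mathbf S)$.

**Two parents per node.** We obtain $G$ by replacing each non-root $X$ of $G_0$ with a lookup circuit. Let $X$ have parents $U_1,\dots,U_p$ and true table $g:\{0,1\}^p\to\{0,1\}$.

- For each nonempty string $w$ of length at most $p$, a node $D_w$ indicates that $(U_1,\dots,U_{|w|})=w$. Its parents are $U_{|w|}$ and, if $|w|>1$, the $D$-node of the prefix one bit shorter.
- For $|w|=p$, a node $O_w$ has parent $D_w$ and equals $g(w)D_w$.
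- For $|w|<p$, a node $O_w$ has parents $O_{w0},O_{w1}$ and equals their disjunction. The node $X$ is $O_\emptyset$.

Under $P$ we have $O_w=D_wX$ for every nonempty $w$. Hence a tuple of $G$ is a fixed function of a tuple of $G_0$, and that function does not depend on the colorings or masks.

The circuit has between $2^p$ and $16\cdot2^p$ rows. Counting rows and using (1), there is an absolute constant $c_0$ such that, for large $n$,
$$2^d\le K\le2^dn^{c_0}. \tag{3}$$

### 5.3 Why the Tuples Do Not Help

For any net $B$ on $G$, let $w_B(I,\mathbf s)$ be the probability that $C_I=\pi_I(\mathbf s)$ when the sources are clamped to $\mathbf s$. Let $\mathrm{win}(B)$ be its average over uniform $I$ and $\mathbf s$.

The first lemma shows that no choice of tables exploits the addresses or the lookup circuits.

**Lemma 7** *If $\varphi$ is unsatisfiable, every net $B$ on $G$ has $\mathrm{win}(B)\le\frac12+\frac12(1-\gamma/4)^k$.* ∎

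The second shows that the learner's data can be manufactured without knowing a coloring.

**Lemma 8** *Let $\varphi$ be satisfiable. Draw $P$ as above, and then draw $m=2^d/(\alpha\beta)$ tuples from $P$. An algorithm given only $\varphi$ and the parameters produces, in time polynomial in $K$ and $m$, a sample within total variation distance $2^{d+1}/n!$ of this one.* ∎

A successful learner run on the manufactured data therefore decides satisfiability. By (3), the data can number $K/n^{c_0}$ tuples, and we are free to make $K$ much larger than $n$.

## 6 Conclusions

**Future Work:** For constant $\lambda$ and $\varepsilon$, a polylogarithmic factor separates Theorem 2 from part 2 of Theorem 3. We do not know whether $o(K)$ tuples can suffice in polynomial time. Our hard nets also use deterministic rows, and we have not treated entries bounded away from 0 and 1.

The restriction to the given structure is essential. A learner allowed to add one $m$-valued root, as the sole parent of every variable, can store its sample and attain expected error $O(1/(\lambda m))$. It would be useful to identify the structures on which efficient learners attain this rate without enlargement.

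**Contributions:** Zhou and Greiner observed that frequency counting can waste data even when the structure is correct. We have bounded that waste, showing that the number of parameters affects each answer only at second order. We have also shown that, unless NP = RP, the remaining waste is unavoidable in the worst case up to a factor $K^\delta$. This applies to pruning, to hill-climbing, and to every other polynomial-time way of filling in the given tables.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We may assume $\lambda m\ge1$. View answers as vectors indexed by queries, with the $L_2(sq)$ norm $\|\cdot\|$. Let $p$ be the vector of labels. Let $\hat p$ be the vector of conditional frequencies, with $1/2$ where no tuple matches the evidence.

If $j$ tuples match the evidence, the expected squared error of that frequency is at most $1/(2(j+1))$. For $j\sim\mathrm{Bin}(m,\pi)$ we have the standard bounds
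$$\mathbb E\frac1{j+1}\le\frac1{m\pi},\qquad \mathbb E\frac1{(j+1)(j+2)}\le\frac1{(m\pi)^2}. \tag{4}$$
Hence $\mathbb E\|\hat p-p\|^2\le1/(2\lambda m)$.

Put $\xi=1/(8m^2)$, and let $b$ be least with $K2^{-b}\le\xi$. A *grid net* has entries that are multiples of $2^{-b}$, so it can be sampled from a seed of $Nb$ bits. Rounding the true tables gives a grid net $B^*$ within total variation distance $\xi$ of $P$.

Draw $R$ seeds, and let $\tilde P_B$ be the empirical distribution that they generate in the grid net $B$. There are $(2^b+1)^K$ grid nets. By Hoeffding's inequality and a union bound, a polynomial $R$ ensures the following with probability $1-1/m$: for every grid net and every query, $\tilde P_B$ and $P_B$ agree to within $\xi$ on the events $\mathbf y$ and $(\mathbf x,\mathbf y)$. Assume this holds.

Call $B$ *feasible* if $\tilde P_B(\mathbf y)\ge1/(2m)$ for every query. The answer vector $\tilde p_B$ of $\tilde P_B$ is then within $4m\xi=1/(2m)$ of $B$'s own answers in each coordinate. The net $B^*$ is feasible, and $\|\tilde p_{B^*}-p\|\le8m\xi=1/m$.

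Feasibility and $\|\tilde p_B-\hat p\|^2$ are computable in polynomial time. So an NP oracle finds a feasible $B$ that minimizes $\|\tilde p_B-\hat p\|$ to within $1/m$. By the triangle inequality,
$$\sqrt{\mathrm{err}(B)}\le2\|\hat p-p\|+3/m .$$
Squaring, and adding $1/m$ for bad seeds, gives the bound. If NP = RP, the oracle calls can be answered with total failure probability $1/m$. ∎

### A.2 Proof of Theorem 2

Order the nodes topologically as $X_1,\dots,X_N$. Let $P$ and $Q$ be given by two sets of tables, whose entries for $X_i$ at the current parent values are $\theta_i$ and $\theta'_i$. Define
$$t_i=\theta_i'-\theta_i,\qquad\sigma_i^2=\theta_i(1-\theta_i),$$
$$h_i=\big(\sqrt{\theta_i'}-\sqrt{\theta_i}\big)^2+\big(\sqrt{1-\theta_i'}-\sqrt{1-\theta_i}\big)^2,\qquad H=\mathbb E_P\sum_ih_i .$$

Let $f$ be a function of the tuple with values in an interval of length 1. Let $f_i(X_1,\dots,X_i)$ be its expectation when the remaining nodes are sampled from the tables of $P$. Put $\Delta_i=f_i(X_{<i},1)-f_i(X_{<i},0)$. Then $|\Delta_i|\le1$ and $f_i-f_{i-1}=(X_i-\theta_i)\Delta_i$. By orthogonality of martingale increments,
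$$\mathbb E_P\Big[\sum_{i>j}\sigma_i^2\Delta_i^2\,\Big|\,X_{\le j}\Big]=\mathrm{Var}_P(f\mid X_{\le j})\le\tfrac14 . \tag{5}$$

**Lemma 9** $\ \big|\mathbb E_Qf-\mathbb E_Pf-\mathbb E_P\sum_it_i\Delta_i\big|\le42H$.

*Proof.* Both sides are continuous in the tables, so assume that the entries of $P$ lie in $(0,1)$. Expectations are under $P$ unless marked.

Let $L_i=\sqrt{Q(X_{\le i})/P(X_{\le i})}$, and write $L_i=L_{i-1}(1+s_i)$, where $1+s_i$ is the square root of the ratio of the two $i$th conditional probabilities. Given $X_{<i}$, the variable $s_i$ has mean $-h_i/2$ and second moment $h_i$.

Let $\tau$ be the first $i$ with $L_i>2$, or $\infty$ if there is none. Then $L_{i\wedge\tau}-1=M_i-F_i$, where
$$M_i=\sum_{j\le i\wedge\tau}L_{j-1}(s_j+h_j/2),\qquad F_i=\sum_{j\le i\wedge\tau}L_{j-1}h_j/2\in\Big[0,\sum_jh_j\Big].$$
Here $M$ is a martingale with $\mathbb EM_N^2\le4H$. This has two consequences.

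First, if $\tau\le N$ then $L_\tau\le2(L_\tau-1)\le2M_N$. Therefore
$$Q(\tau\le N)=\mathbb E\big[L_\tau^2\mathbf 1[\tau\le N]\big]\le16H. \tag{6}$$

Second, let $J_i=\min(1,\max_{j\le i}|L_{j\wedge\tau}-1|)$. This is nondecreasing, $J_0=0$, and $J_N\le\max_i|M_i|+\min(1,\sum_jh_j)$. Doob's $L_2$ inequality gives $\mathbb EJ_N^2\le(4\sqrt H+\sqrt H)^2=25H$. Write $J_{i-1}^2=\sum_{j<i}(J_j^2-J_{j-1}^2)$, exchange the sums and apply (5) to get
$$\mathbb E\sum_iJ_{i-1}^2\sigma_i^2\Delta_i^2\le\tfrac14\mathbb EJ_N^2\le\tfrac{25}4H. \tag{7}$$

Now sum the increments of $f_i$ under $Q$ up to time $\tau$, and change measure:
$$\mathbb E_Qf_{\tau\wedge N}-\mathbb E_Pf=\mathbb E\sum_i\mathbf 1[i\le\tau]\,L_{i-1}^2\,t_i\Delta_i .$$
By (6), replacing $f_{\tau\wedge N}$ with $f$ changes the left side by at most $16H$. On the right side we use
$$\big|\mathbf 1[i\le\tau]L_{i-1}^2-1\big|\le3J_{i-1},\qquad|t_i|\le3\sigma_i\sqrt{h_i}+h_i .$$
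The first bound holds because $L_{i-1}\le2$ when $i\le\tau$, and $J_{i-1}=1$ otherwise. For the second, assume by symmetry that $\theta_i\le1/2$. Then $|t_i|\le\sqrt{h_i}(2\sqrt{\theta_i}+\sqrt{h_i})$ and $\sqrt{\theta_i}\le\sqrt2\,\sigma_i$.

By Cauchy–Schwarz and (7), the right side differs from $\mathbb E\sum_it_i\Delta_i$ by at most
$$9\sqrt H\sqrt{25H/4}+3H=25.5H .$$
Adding $16H$ proves the lemma. ∎

Now let $Q$ be the distribution of $\hat B$, and let $\|\cdot\|_2$ denote the root mean square over the sample. For a row $r$ of node $X_i$, let $\pi_r$ be the $P$-probability of its parent assignment; rows with $\pi_r=0$ can be ignored. Let $n_r\sim\mathrm{Bin}(m,\pi_r)$ be the number of matching tuples. Write $\theta_r,t_r,\sigma_r,h_r$ for the row's values of the quantities above.

We use the following fact, which holds because $G$ is correct. Given the first $i-1$ columns of the sample, the numbers of ones in the rows of $X_i$ are independent, with laws $\mathrm{Bin}(n_r,\theta_r)$.

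*The remainder.* A binomial variable $Y$ with mean $y$ satisfies $\mathbb E(\sqrt Y-\sqrt y)^4\le4$. For $y\ge1$, bound it by $\mathbb E(Y-y)^4/y^2\le(3y^2+y)/y^2$. For $y<1$, bound it by $\mathbb E(Y-y)^2\le1$. Since also $h_r\le2$,
$$\mathbb E[h_r^2\mid n_r]\le\min\Big(4,\frac{16}{n_r^2}\Big)\le\frac{48}{(n_r+1)(n_r+2)} .$$
By (4), $\|h_r\|_2\le7/(m\pi_r)$. As $H=\sum_r\pi_rh_r$, we get $\|H\|_2\le7K/m$.

*The linear term.* This equals $\sum_r\pi_rg_rt_r$, where $g_r\in[-1,1]$ is the $P$-mean of $\Delta_i$ given the parent assignment of $r$. The numbers $g_r$ do not depend on the sample.

Rows with $n_r=0$ contribute norm at most $\sum_r\pi_re^{-m\pi_r/2}\le K/m$. By the fact above, the variables $t_r\mathbf 1[n_r>0]$ have mean zero and are uncorrelated. By (4), their variances are at most $2\sigma_r^2/(m\pi_r)$. So, using Jensen's inequality and (5), the other rows contribute mean square at most
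$$\frac2m\sum_r\pi_rg_r^2\sigma_r^2\le\frac2m\,\mathbb E_P\sum_i\sigma_i^2\Delta_i^2=\frac2m\mathrm{Var}_Pf .$$
With Lemma 9, this gives
$$\|\mathbb E_Qf-\mathbb E_Pf\|_2\le\sqrt{2\,\mathrm{Var}_P(f)/m}+300K/m. \tag{8}$$

*Conditional queries.* Let $p=P(\mathbf x\mid\mathbf y)$ and $f=\mathbf 1_{\mathbf y}(\mathbf 1_{\mathbf x}-p)$. Then $\mathbb E_Pf=0$ and $|\mathbb E_Qf|=e_q(\hat B)\,Q(\mathbf y)$. Since $e_q\le1$,
$$e_q(\hat B)\,P(\mathbf y)\le|\mathbb E_Qf|+|Q(\mathbf y)-P(\mathbf y)| .$$
This also holds when $Q(\mathbf y)=0$. Both $f$ and $\mathbf 1_{\mathbf y}$ take values in an interval of length 1 and have variance at most $P(\mathbf y)$. Applying (8) to each proves the displayed bound of the theorem. Averaging over $sq$ and applying Markov's inequality gives the sample bound. ∎

### A.3 Proof of Lemma 6

We use the following result.

**Zero-knowledge PCP theorem** [GOS25, Theorem 2, with the black-box simulator of Definition 2.11]. *For every polynomial $q^*$, 3SAT has a polynomial-time non-adaptive verifier that uses $O(\log|\varphi|)$ random bits and reads $O(1)$ bits of a binary proof. If $\varphi$ is unsatisfiable, every proof is rejected with probability at least $1/2$. If $\varphi$ is satisfiable, there is a distribution over proofs that are always accepted. Moreover, a randomized polynomial-time simulator, given $\varphi$, exactly reproduces the view of any reader of at most $q^*(|\varphi|)$ bits of a proof from that distribution.*

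Take $q^*=|\varphi|^2$. After removing repeated clauses, $n\le|\varphi|\le n^{O(1)}$. Create three palette vertices, TRUE, FALSE and BASE, and one vertex for each proof position that can be read.

For each random string, write the verifier's test as a constant-size 3-CNF with private auxiliary variables. Apply the standard reduction to 3-coloring [GJS76]. This gives a gadget with at most $g=O(1)$ edges, which shares only the palette and the positions read. Give each gadget its own copies of the palette triangle and of the edges from its positions to BASE. A coloring of the palette and these positions extends to a proper coloring of the gadget exactly when the palette is properly colored and the positions spell an accepted answer in the colors of TRUE and FALSE.

For part 1, take any coloring, and read a position as 1 if it has the color of TRUE. At least half of the random strings reject this proof, and each of their gadgets has a monochromatic edge. So $\gamma=1/(2g)$ works.

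For part 2, draw a proof from the given distribution. Color the palette in a fixed way, color the positions according to the proof, and complete each gadget in the lexicographically first proper way. Each vertex's color is an efficiently computable function of $O(1)$ known positions. The colors on $U$ thus depend on $O(n)\le q^*$ positions, whose values the simulator supplies. ∎

### A.4 Proof of Lemma 7

Sample $B$ by giving each node an independent uniform number in $[0,1]$ and comparing it with the relevant table entry. It suffices to prove the bound with these numbers fixed.

The addresses and switches are then constants. Whatever the lookup circuits do, each node of $G_0$ is a function of its parents in $G_0$. So $Y^j_v=f^j_v(\mathbf s^j)$ for some $f^j_v:\mathbb F_2^2\to\mathbb F_2$. The node $T^j_{e,i}$ is a function of $(Y^j_u,Y^j_v)$, and $C_I$ is a function of its $k$ parents.

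For uniform $\mathbf s^j$, define
$$\mathrm{adv}_j(e,i)=\sum_{z\in\{0,1\}}\Big|\mathbb E\big[(-1)^{s^j_i}\,\mathbf 1[T^j_{e,i}=z]\big]\Big|\le1 .$$

Fix $j$. Every balanced function on $\mathbb F_2^2$ is affine and nonconstant. Color $v$ by the linear part of $f^j_v$ if that function is balanced, and arbitrarily otherwise. If $(f^j_u,f^j_v)$ is injective, both functions are balanced and their linear parts differ.

So on a monochromatic edge, two distinct source values give the same pair of messages. They differ in some coordinate $i$. Their contributions $\pm1/4$ to $\mathrm{adv}_j(e,i)$ cancel, and hence $\mathrm{adv}_j(e,i)\le1/2$. By Lemma 6, the average of $\mathrm{adv}_j$ over $(e,i)$ is at most $1-\gamma/4$.

The sources $\mathbf s^1,\dots,\mathbf s^k$ are independent. Summing over the values of the parents of $C_I$ therefore gives
$$\mathbb E_{\mathbf s}(-1)^{C_I\oplus\pi_I(\mathbf s)}\le\prod_{j=1}^k\mathrm{adv}_j(e_j,i_j).$$
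The coordinates of $I$ are also independent. Averaging over $I$ gives $2\,\mathrm{win}-1\le(1-\gamma/4)^k$. ∎

### A.5 Proof of Lemma 8

It suffices to produce tuples of $G_0$. Draw the roots of all $m$ tuples from their known law. Call a tuple *active* if $W=Z=1$. Call a vertex $v$ *exposed at $\mathbf a$* if two active tuples with global address $\mathbf a$ have the same local address $\mathbf A_v$. Let $U_{\mathbf a}$ be the set of vertices exposed at $\mathbf a$.

A tuple is active with address $\mathbf a$ with probability $\alpha\beta2^{-d}=1/m$. So there are $n$ or more such tuples with probability at most $\binom mnm^{-n}\le1/n!$.

Condition on the global addresses and switches, with fewer than $n$ such tuples. The vertices are then exposed at $\mathbf a$ independently, each with probability at most $n^22^{-\ell}\le1/|V|$. Hence $|U_{\mathbf a}|\ge n$ with probability at most $1/n!$. By a union bound, all the sets $U_{\mathbf a}$ have size below $n$, except with probability $2^{d+1}/n!$. In the exceptional case the algorithm outputs an arbitrary sample.

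Otherwise, for each $\mathbf a$ independently, use Lemma 6 to sample colors on $U_{\mathbf a}$. Give all other vertices one fixed color. Draw uniform masks, and compute the $Y$-nodes by (2). Set $T^j_{e,i}=WZ\cdot S^j_i$ and $C_I=WZ\cdot\pi_I(\mathbf S)$.

To see that this is the right law, condition on the roots and the colorings. Suppose $v\notin U_{\mathbf a}$. In an active tuple with address $\mathbf a$, the value $Y^j_v$ uses a mask bit that no other active occurrence uses. It is therefore uniform and independent of all the other $Y$-values, whatever $\chi_{\mathbf a}(v)$ is. In inactive tuples all $Y$-values are 0.

So the joint law of the $Y$-values depends on the colorings only through their restrictions to the sets $U_{\mathbf a}$. The true colorings are independent of each other and of the roots, so we have sampled these restrictions correctly. The $T$- and $C$-values are the same functions of the roots as under $P$. ∎

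### A.6 Proofs of Theorems 3 and 4

**The reduction.** Given $\eta\in(0,1/4]$, put $k=\lceil(4/\gamma)\ln(1/\eta)\rceil$, so that $(1-\gamma/4)^k\le\eta$. In both proofs, the queries and their labels will not depend on the colorings or masks, and will be computable in time polynomial in $K$.

Suppose a polynomial-time learner requests at most $m=2^d/(\alpha\beta)$ tuples. Suppose also that, for every $P$ of Section 5.2, with probability at least $2/3$ its output yields a net $B$ on $G$ with $\mathrm{win}(B)\ge1/2+\eta$.

Given $\varphi$, build $G$ and the labeled queries. Run the learner, with a clock, on the sample from Lemma 8. Reject unless it returns valid tables. Otherwise estimate $\mathrm{win}(B)$ by forward sampling, and accept if the estimate exceeds $1/2+3\eta/4$.

If $\varphi$ is satisfiable, the learner's guarantee holds for a random $P$. As $2^{d+1}/n!\to0$, we accept with probability at least $2/3-o(1)$. If $\varphi$ is unsatisfiable, Lemma 7 gives $\mathrm{win}(B)\le1/2+\eta/2$ for every possible output, and we accept with probability $o(1)$. This decides 3SAT with bounded error in time polynomial in $K$ and $m$.

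For $\delta\in(0,1)$, which we may take to be rational, let $d_\delta$ be the least $d$ with $2^d\ge(4|E|)^k$ and $2^{\delta d}\ge4n^{c_0}$. Then $d_\delta=O(\log n)$, and (1) holds for large $n$. With $d=d_\delta$, (3) gives
$$K=n^{O(1)},\qquad4K^{1-\delta}\le2^d. \tag{9}$$
If $m$ is also polynomial in $n$, we conclude that NP ⊆ BPP, which implies NP = RP [Ko82].

**Theorem 3.** Take $\alpha=\beta=1$. Let $sq$ be uniform over the queries
$$P(C_I=z\mid\mathbf S=\mathbf s),$$
for all $I$, $\mathbf s$ and $z\in\{0,1\}$. The evidence has probability $\lambda=4^{-k}\ge\eta^{O(1)}$. The label is 1 if $z=\pi_I(\mathbf s)$, and 0 otherwise.

Conditioning on roots is the same as clamping them, whenever the conditional is defined. So $e_q(B)\ge1-w_B(I,\mathbf s)$ for every query, and Jensen's inequality gives
$$\mathrm{err}(B)\ge(1-\mathrm{win}(B))^2 .$$
Error at most $1/4-\eta$ therefore implies $\mathrm{win}(B)\ge1/2+\eta$.

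For part 1, take $d=d_\delta$. By (9), the $2^d$ simulated tuples are enough for the learner.

For part 2, take $d=\lceil\sqrt n\rceil$ and $c=2c_0$. Then (1) holds for large $n$, and (3) gives $K/(\log_2K)^c\le K/n^{c_0}\le2^d$. The reduction decides 3SAT in time $2^{O(\sqrt n)}$, contrary to the hypothesis. ∎

**Theorem 4.** We may assume $\delta<1$. Take $\eta=1/4$, $\kappa=4^{-k}<1/64$ and $d=d_\delta$. Let $\alpha$ and $\beta$ be the least powers of two with $\alpha\ge K^{-\nu/2}$ and $\beta\ge K^{-\mu}$. By (9),
$$m=2^d/(\alpha\beta)\ge K^{1+\mu+\nu/2-\delta},$$
and $m$ is polynomial in $n$.

Let $sq$ be uniform over the queries
$$P(W=1,\ C_I=z\mid Z=1,\ \mathbf S=\mathbf s).$$
The evidence has probability $\beta4^{-k}\ge\lambda$. The label is $\alpha$ if $z=\pi_I(\mathbf s)$, and 0 otherwise.

Let $B'$ be the learner's net, and let $\omega=P_{B'}(W=1)$. Let $B$ be $B'$ with both switches clamped to 1. When they are defined, the two answers of $B'$ for $(I,\mathbf s)$ are $\omega\,w_B(I,\mathbf s)$ and $\omega(1-w_B(I,\mathbf s))$. Undefined answers only increase the error. With $\bar w=\mathrm{win}(B)$, Jensen's inequality gives
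$$2\,\mathrm{err}(B')\ge(\alpha-\omega\bar w)^2+\omega^2(1-\bar w)^2 .$$

If $\bar w\le3/4$, then by Cauchy–Schwarz
$$\alpha\le(\alpha-\omega\bar w)+3\omega(1-\bar w)\le\sqrt{20\,\mathrm{err}(B')} .$$
But $\varepsilon\le\kappa\alpha^2<\alpha^2/20$. So error at most $\varepsilon$ forces $\mathrm{win}(B)>3/4=1/2+\eta$, and the reduction applies. ∎
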